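\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\X}{{\bf X}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\z}{{\bf z}}
\newcommand{\rr}{{\bf r}}
\newcommand{\uu}{{\bf u}}
\newcommand{\PP}{{\bf P}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ih}{\hat{\mathcal{I}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Pb}{\bar{\Phi}}

\title{Sparsity and Noise Oblivious OMP/OLS Without Excess SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) need a stopping rule. Residual ratio thresholding (RRT), due to Kallummil and Kalyani, stops them without the sparsity $k_0$ or the noise variance $\sigma^2$, but its guarantee asks for coefficients of order $\sigma\sqrt n$. We propose a rule of the same complexity, called residual amplification, and prove an oracle inequality that has no condition on the signal to noise ratio (SNR). If the algorithm run with known $k_0$ has support recovery error $PE_0$, then the new rule at level $\alpha$ has error at most $\alpha+2(1200/\alpha)^{1/\kappa^2}PE_0$, plus a remainder that decays faster than any power of $n$. Here $\kappa$ is the least distance from an inactive column to the span of the active columns. The restricted isometry condition used for RRT gives $1/\kappa^2\le2$. For OMP, no estimator can improve the exponent $1/\kappa^2$ in the underlying bound on missed indices. We also show that the published RRT threshold can fail with probability tending to one at every SNR, and we strengthen the superset guarantee of RRT to exact recovery.
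\end{abstract}

\section{Introduction}
We observe $\y=\X\bb+\w$. The matrix $\X\in\mathbb{R}^{n\times p}$, $n<p$, is known and has columns of unit length. The noise is $\w\sim\mathcal N({\bf 0}_n,\sigma^2{\bf I}_n)$ with $\sigma>0$. The signal has support $\I=\{j:\bb_j\ne0\}$ of size $k_0$, and $\bb_{min}=\min_{j\in\I}|\bb_j|$. The problem is to find an estimate $\Ih$ with small support recovery error $PE=\pr(\Ih\neq\I)$.

{\bf Definition 1:-} Following \cite{source}, a procedure that uses neither $k_0$ nor the noise level is called signal and noise statistics oblivious (SNO).

OMP and OLS produce nested sets $\Ih_1\subset\Ih_2\subset\cdots$ with $|\Ih_k|=k$. A stopping rule can be right only if $\Ih_{k_0}=\I$. Hence
\begin{equation}
PE_0=\pr(\Ih_{k_0}\ne\I)
\end{equation}
is a lower bound on the error of every stopping rule, including rules that know $k_0$ and $\sigma^2$. This article asks how close an SNO rule can come to $PE_0$ on the given matrix, signal and noise level.

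\subsection{SNO rules for greedy pursuits: Prior art.}
Kallummil and Kalyani \cite{source} introduced two SNO rules based on ratios of successive residual norms. TF-IGP stops at the smallest ratio, and RRT stops at the last ratio below a threshold. Their main results \cite[Theorems 2 and 3]{source} say that a bounded noise guarantee for the underlying algorithm carries over to these rules if, in addition, $\|\w\|_2$ is below a certain fraction of $\bb_{min}$. Later papers added step dependent thresholds \cite{icml}, high SNR consistency \cite{hsc} and structured sparsity \cite{grrt}. In our model, all of these finite sample guarantees for OMP need $\bb_{min}$ of order at least $\sigma\sqrt n$. With known $k_0$, order $\sigma\sqrt{\log p}$ is enough on incoherent matrices \cite{amiraz}.

Path thresholding \cite[Theorem 4.1]{path} reaches the order $\sigma\sqrt{\log p}$. Besides success of the underlying algorithm, its guarantee needs $n\ge2k_0\log(p)/\lambda$ and $\bb_{min}\ge\sigma\sqrt{8\log p}/\lambda$, where $\lambda\le1$ is a sparse eigenvalue of order $2k_0$. Information criteria \cite{inglai,ebicr} and multiple Beta tests \cite{mbt} have also been applied along greedy paths. The guarantees we know for these methods have signal strength or asymptotic conditions of their own.

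Selective inference gives tests that remain valid after greedy selection \cite{tibs,loftus}, and stopping rules that control false discoveries \cite{fithian}. Those results concern validity and do not compare the recovery error with $PE_0$.

\subsection{Contribution of this article.}
We propose the residual amplification (RA) rule. It measures how much the current residual can be scaled up before the algorithm changes one of its selections. Our main result, Theorem \ref{thm:main}, bounds the error of RA-OMP and RA-OLS directly in terms of $PE_0$. It assumes nothing about the SNR or the dynamic range of $\bb$, and $p$ does not appear in it. Thus the additional SNR conditions for exact recovery in \cite{source,icml} are removed. Moreover, any bound on $PE_0$, however obtained, becomes an SNO guarantee. To our knowledge no such inequality was known. Theorem \ref{thm:lower} shows that its exponent is optimal for OMP.

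Two further results concern RRT itself. Theorem \ref{thm:counter} shows that the probability bound behind its threshold is false. Theorem \ref{thm:prune} gives a valid threshold and obtains exact recovery under the assumption from which \cite{source} obtains a superset.

The RA statistic is a conservative closed form version of the truncated $F$ test of \cite{loftus}, so its validity (Theorem \ref{thm:valid}) follows a known principle. The new part is the comparison with $PE_0$. Its proof borrows the run restricted to the true support from \cite{troppgilbert,fletcher} and a geometric argument from Nazarov \cite{nazarov,cck}.

\subsection{Notations used.}
$\X_j$ is a column and $\X_\J$ a set of columns. $\PP_\J$ is the projection onto their span and $\PP_\J^\perp={\bf I}_n-\PP_\J$. The vectors ${\bf e}_j$ form the standard basis. $\phi$ and $\Pb$ are the standard normal density and upper tail. $F_{a,b}$ is the distribution function of the Beta law $\mathbb B(a,b)$. For independent chi variables, put
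\[
Q_{m,N}(x)=\pr(\chi_m/\chi_N>x)=F_{N/2,\,m/2}\big(1/(1+x^2)\big).
\]
The density ratio of $\mathbb B(a,1/2)$ to $\mathbb B(a,1)$ is increasing, so
\begin{equation}\label{eq:beta}
F_{a,1/2}(x)\le x^a,\qquad 0\le x\le1 .
\end{equation}
We set $k_{max}=\min\{\lfloor(n+1)/2\rfloor,\mathrm{rank}(\X)-1\}$ and assume $1\le k_0\le k_{max}$ throughout.

\subsection{Organization of this article.}
Sections II and III cover the matrix conditions, the algorithms and the RRT threshold. Section IV presents RA and the main theorem. Section V treats supersets. Section VI draws consequences and shows optimality. The longer proofs are in the appendices.

\section{Qualifiers for the Design Matrix}
{\bf Definition 2:-} The restricted isometry constant $\delta_k$ is the least $\delta$ such that $\X_\J^T\X_\J$ has all its eigenvalues in $[1-\delta,1+\delta]$ whenever $|\J|\le k$. The separation of the support is
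\[
\kappa=\min_{l\notin\I}\|\PP_\I^\perp\X_l\|_2\in[0,1].
\]
The main theorem needs only $\kappa>0$. The following standard bound relates the two quantities.

\begin{lemma}\label{lem:ric}
If $\delta_k<1$, $|\J|\le k$ and $j\in\J$, then
$\|\PP^\perp_{\J\setminus j}\X_j\|_2^2=1/[(\X_\J^T\X_\J)^{-1}]_{jj}\ge1-\delta_k^2$.
In particular $\kappa^2\ge1-\delta_{k_0+1}^2$.
\end{lemma}
\begin{proof}
The equality is the Schur complement formula. Every eigenvalue $\lambda$ of ${\bf G}=\X_\J^T\X_\J$ satisfies $\lambda(2-\lambda)\ge1-\delta_k^2$. Hence ${\bf G}^{-1}\preceq(2{\bf I}-{\bf G})/(1-\delta_k^2)$. Now use ${\bf G}_{jj}=1$.
\end{proof}

\section{Incremental Greedy Pursuits and Residual Ratios}
{\bf Definition 3:-} An incremental greedy pursuit (IGP) starts from $\Ih_0=\emptyset$ and forms $\Ih_k=\Ih_{k-1}\cup\{t_k\}$, with residuals $\rr^{(k)}=\PP^\perp_{\Ih_k}\y$. The index $t_k$ is a measurable function of $\Ih_{k-1}$ and of the direction of $\rr^{(k-1)}$. The first $k_{max}$ selected columns are almost surely linearly independent.

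This is the class of \cite{source} with scale invariance added. Theorem \ref{thm:prune} does not use scale invariance.

\subsection{OMP and OLS.}
After $i$ steps, both algorithms select the index $l$ with the largest score $|\X_l^T\rr^{(i)}|/\nu_{i,l}$, where
\[
\nu_{i,l}=1\quad\text{for OMP},\qquad \nu_{i,l}=\|\PP^\perp_{\Ih_i}\X_l\|_2\quad\text{for OLS}.
\]
We read $0/0$ as $0$ and break ties by the smallest index. The winning score is denoted $c_i$.

\subsection{The guarantee for RRT.}
Let $k_*=\min\{k:\I\subseteq\Ih_k\}$ and $RR(k)=\|\rr^{(k)}\|_2/\|\rr^{(k-1)}\|_2$. The results of \cite{source} start from one of two assumptions.

{\bf Assumption 1:-} There are $k_{sup}\le k_{max}$ and $\epsilon_{sup}>0$ such that $\|\w\|_2<\epsilon_{sup}$ implies $k_*\le k_{sup}$.

{\bf Assumption 2:-} Assumption 1 holds with $k_{sup}=k_0$. We then write $\epsilon_{exact}$ for $\epsilon_{sup}$.

Suppose that $\Gamma\le1$ is a lower bound on $RR(k)$ for all $k>k_*$. RRT stops at the last $k$ with $RR(k)<\Gamma$. By \cite[Theorem 3]{source}, it returns a superset of $\I$ of size at most $k_{sup}$ if
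\begin{equation}\label{eq:old}
\|\w\|_2<\min(\epsilon_{sup},\epsilon_{RRT}),\qquad
\epsilon_{RRT}=\frac{\Gamma}{1+\Gamma}\sqrt{1-\delta_{k_{sup}}}\,\bb_{min}.
\end{equation}
TF-IGP needs a condition of this form and another one that worsens with the dynamic range.

\subsection{Failure of the Beta threshold.}
The analytical thresholds in \cite{icml} and \cite{source} are, respectively,
\[
\Gamma^\alpha(k)=\Big[F^{-1}_{\frac{n-k}2,\frac12}\Big(\frac{\alpha}{k_{max}(p-k+1)}\Big)\Big]^{1/2}
\quad\text{and}\quad \Gamma^\alpha=\min_{1\le k\le k_{max}}\Gamma^\alpha(k).
\]
They are claimed to bound all $RR(k)$, $k>k_*$, from below with probability at least $1-\alpha$. The argument gives the ratios a Beta law conditionally on $\Ih_{k-1}$. But that set was chosen using the same noise, and the claim is false.

\begin{thm}\label{thm:counter}
Let $n\to\infty$, $p=n^5$, $1/n\le\alpha\le1$ and $1\le k_0\le\lfloor(n+1)/2\rfloor-2$. There are matrices of rank $n$ and supports $\I$ of size $k_0$ with the following properties, for both OMP and OLS.\\
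a). $\kappa=1$, and Assumption 2 holds with $\epsilon_{exact}=\bb_{min}/2$. If $k_0=1$, then $\delta_{k_0+1}\to1/2<1/\sqrt{k_0+1}$.\\
b). RRT with thresholds $\Gamma^\alpha(k)$ has $PE\to1$, uniformly over $\sigma$ and over $\bb$ with support $\I$.\\
c). If $k_0=k_{max}-2$, the same holds for RRT with threshold $\Gamma^\alpha$.
\end{thm}
\begin{proof} The construction is in Appendix A. \end{proof}

The example contradicts \cite[Theorem 1, B1]{source} and \cite[Theorems 2 and 3]{icml}. It does not affect the conditional statement (\ref{eq:old}).

\section{Residual Amplification for IGP}
\subsection{The amplification margin.}
{\bf Definition 4:-} The margin $\gamma_k\in[1,\infty]$ is the supremum of all $g\ge1$ with the following property. For every $s\in[1,g]$, the algorithm applied to $\PP_{\Ih_k}\y+s\,\rr^{(k)}$ again selects $t_1,\dots,t_k$, in this order.

For $0\le i<k$ put
\begin{equation}\label{eq:pi}
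\xi_{i,k}=\frac{\|\rr^{(i)}-\rr^{(k)}\|_2}{\|\rr^{(k)}\|_2},\qquad
\pi_{i,k}=\frac{Q_{k-i,n-k}(\xi_{i,k})}{Q_{k-i,n-k}(\xi_{i,k}/\gamma_k)}.
\end{equation}
The numerator of $\pi_{k-1,k}$ is $F_{(n-k)/2,1/2}(RR(k)^2)$, the quantity thresholded by RRT. The denominator corrects it for selection and takes the place of a union bound over columns. The rule is given in Table \ref{tab:ra}.

\begin{table}[ht]\centering
\begin{tabular}{|l|}
\hline
{\bf Input:-} $\y$, $\X$ and a level $0<\alpha\le1/2$.\\
{\bf Step 1:-} Run the IGP for $k_{max}$ steps and compute the margins $\gamma_k$.\\
{\bf Step 2:-} Accept $k$ if $\pi_{k-m,k}\le\alpha/(m(m+1))$ for all $m=1,\dots,k$.\\
{\bf Step 3:-} Let $\hat k$ be the largest accepted $k$, or $0$ if there is none.\\
{\bf Output:-} $\Ih_{RA}=\Ih_{\hat k}$.\\
\hline
\end{tabular}
\caption{Residual amplification (RA-IGP).}\label{tab:ra}
\end{table}

\subsection{Control of false discoveries.}
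\begin{thm}\label{thm:valid}
For every IGP and all $\X$, $\bb$ and $\sigma$, we have $\pr(\Ih_{k_0}=\I,\ \hat k>k_0)\le\alpha$.
\end{thm}
\begin{proof} The proof is in Appendix B. \end{proof}

\subsection{Exact support recovery using RA-OMP and RA-OLS.}
\begin{thm}\label{thm:main}
Let the algorithm be OMP or OLS, and let $\kappa>0$. Put
\[
L=\log\frac{4k_0^2}{\alpha},\qquad R=3\exp\Big(-\frac{n-k_0}{8L^4}\Big).
\]
Then, for every $\bb$ with support $\I$ and every $\sigma>0$,
\begin{align}
\pr(\I\not\subseteq\Ih_{RA})&\le2\Big(\frac{1200}\alpha\Big)^{1/\kappa^2}PE_0+R,\label{eq:miss}\\
PE_0\le\pr(\Ih_{RA}\ne\I)&\le\alpha+2\Big(\frac{1200}\alpha\Big)^{1/\kappa^2}PE_0+R.\label{eq:main}
\end{align}
\end{thm}
\begin{proof} Appendix C supplies two lemmas and Appendix D gives the proof. \end{proof}

Since $n-k_0\ge(n-1)/2$, the remainder $R$ decays faster than any power of $n$ whenever $\log(1/\alpha)=O(\log n)$. This gives the following.

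\begin{corollary}\label{cor:free}
Take any sequence of problems with $n\to\infty$ and $\kappa\ge\kappa_0>0$.\\
a). If $PE_0\to0$, then $\limsup\pr(\Ih_{RA}\ne\I)\le\alpha$ for each fixed $\alpha$.\\
b). If $PE_0=o\big((\log n)^{-1/\kappa_0^2}\big)$, then the choice $\alpha=1/\log n$ gives $\pr(\Ih_{RA}\ne\I)\to0$.
\end{corollary}

The hypotheses and the conclusions refer to the same signal and the same noise level. In this sense RA needs no excess SNR.

\begin{remark}
The constants are not optimized, and Theorem \ref{thm:main} is informative only when $n-k_0$ exceeds a multiple of $L^4$. Theorems \ref{thm:valid} and \ref{thm:prune} have no such remainder.
\end{remark}

\subsection{Computational complexity.}
Let $b_l=\X_l^T\rr^{(k)}$. As long as the selections are unchanged, amplification adds $(s-1)b_l$ to $\X_l^T\rr^{(i)}$ for each $i<k$. The selected columns have $b_l=0$. Therefore, for OMP and OLS,
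\[
\gamma_k=1+\min_{l:\,b_l\ne0}\ \min_{i<k}\ \frac{c_i\nu_{i,l}-\mathrm{sign}(b_l)\X_l^T\rr^{(i)}}{|b_l|}.
\]
It is enough to store the $2p$ running minima of $c_i\nu_{i,l}\pm\X_l^T\rr^{(i)}$, a reduction also used in \cite{fithian}. Step $k$ then costs $O(p)$ extra operations and $2k$ evaluations of a Beta distribution function. Thus RA-OMP has the $O(n^2p)$ complexity of RRT-OMP.

\section{Exact Recovery from a Superset}
Theorem \ref{thm:main} is useful when the path passes through $\I$. Under Assumption 1 the path may only reach a superset. This case has an elementary solution, which combines a union bound over sets with the trimming idea of Ing and Lai \cite{inglai}. For $j\in\J$ put
\[
RR(\J,j)=\frac{\|\PP^\perp_\J\y\|_2}{\|\PP^\perp_{\J\setminus j}\y\|_2},\qquad
\Lambda_k=\Big(\frac{\alpha}{(2p)^k}\Big)^{1/(n-k)}.
\]
Let $\tilde k$ be the largest $k\le k_{max}$ with $RR(k)<\Lambda_k$, or $0$ if there is none. The trimmed estimate is $\Ih_{trim}=\{j\in\Ih_{\tilde k}:RR(\Ih_{\tilde k},j)<\Lambda_{\tilde k}\}$.

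\begin{thm}\label{thm:prune}
For every IGP satisfying Assumption 1 with $\delta_{k_{sup}}<1$,
\[
\pr(\Ih_{trim}\ne\I)\le\alpha+\pr\big(\|\w\|_2\ge\min(\epsilon_{sup},\epsilon_{trim})\big),\qquad
\epsilon_{trim}=\Lambda_{k_{sup}}\sqrt{1-\delta_{k_{sup}}^2}\,\bb_{min}.
\]
\end{thm}
\begin{proof} The proof is in Appendix E. \end{proof}

If $n\ge k_{sup}\log_2(4p)+\log_2(1/\alpha)$, then $\Lambda_{k_{sup}}\ge1/2$. In that case $\epsilon_{trim}\ge\epsilon_{RRT}$ for every $\Gamma\le1$. So Theorem \ref{thm:prune} tolerates at least as much noise as (\ref{eq:old}), and it returns $\I$ itself.

\section{Comparison with OMP Given the Sparsity}
\subsection{Recovery under the restricted isometry condition.}
For OMP, \cite{source,icml} assume $\delta_{k_0+1}<1/\sqrt{k_0+1}$. By Lemma \ref{lem:ric} this gives $1/\kappa^2\le1+1/k_0\le2$. Under Assumption 2 we have $PE_0\le\pr(\|\w\|_2\ge\epsilon_{exact})$. Inserting this in (\ref{eq:main}) gives a guarantee from which $\epsilon_{RRT}$ has disappeared. A better bound on $PE_0$ gives much more.

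\begin{corollary}\label{cor:ric}
Let $\delta=\delta_{k_0+1}<1/\sqrt{k_0+1}$ and $\eta=(\alpha/200)^3$. RA-OMP has $PE\le2\alpha+R$ whenever
\[
\frac{\bb_{min}}{\sigma}\ge\frac{\sqrt{2\log(p/\eta)}}{1-\sqrt{k_0+1}\,\delta}+\sqrt{\frac{2\log(k_0/\eta)}{1-\delta^2}}.
\]
\end{corollary}
\begin{proof}
Write $\y=\X\tilde\bb+\rr$, where $\tilde\bb$ is the least squares fit on $\I$ and $\rr=\PP_\I^\perp\w$. By Lemma \ref{lem:ric}, each $\tilde\bb_j$ has variance at most $\sigma^2/(1-\delta^2)$. Two union bounds with $2\Pb(t)\le e^{-t^2/2}$ show that, with probability at least $1-2\eta$,
\begin{equation}\label{eq:gap}
\max_{l\notin\I}|\X_l^T\rr|<\sigma\sqrt{2\log(p/\eta)}\le(1-\sqrt{k_0+1}\,\delta)\min_{j\in\I}|\tilde\bb_j|.
\end{equation}
For $\J\subsetneq\I$, $m=|\I\setminus\J|$ and $\uu=\PP_\J^\perp\X\tilde\bb$, Lemma 1 of \cite{wen} states that
\[
\max_{j\in\I\setminus\J}|\X_j^T\uu|-\max_{l\notin\I}|\X_l^T\uu|\ge(1-\sqrt{m+1}\,\delta)\,\|\tilde\bb_{\I\setminus\J}\|_2/\sqrt m .
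\]
The residual at $\J$ is $\uu+\rr$, and $\X_\I^T\rr={\bf 0}$. So on (\ref{eq:gap}) each of the first $k_0$ selections lies in $\I$. Hence $PE_0\le2\eta$. Finally, $4\eta(1200/\alpha)^2\le\alpha$.
\end{proof}

When $\sqrt{k_0+1}\,\delta$ stays away from one, the required $\bb_{min}$ falls from order $\sigma\sqrt n$ to order $\sigma\sqrt{\log(p/\alpha)}$. If $\sqrt{k_0}\,\delta\to0$ and $\alpha=1/\log n$, it equals $(1+o(1))\sigma(\sqrt{2\log p}+\sqrt{2\log k_0})$. This is the sharp threshold for exact recovery with an orthonormal design and known $k_0$ and $\sigma$ \cite{butucea}.

\begin{remark}
Theorem \ref{thm:main} also applies to a random matrix, by conditioning on it. For independent normalized Gaussian columns and $k_0+\log p=o(n)$, a union bound gives $\kappa\to1$ in probability. Average case guarantees for OMP or OLS with known $k_0$ therefore transfer as well, even where $\delta_{k_0+1}<1/\sqrt{k_0+1}$ fails.
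\end{remark}

\subsection{Optimality of the exponent.}
\begin{thm}\label{thm:lower}
Fix $\kappa\in(0,1]$. Let $n\to\infty$, $p=2n$, $\sigma=1$ and $\alpha=\exp(-\log^2n)$. There are matrices and signals $\bb^0,\bb^1$, whose supports both have separation $\kappa$, with the following properties. RA-OMP has $PE\le2\alpha$ at $\bb^0$. Every estimator $\tilde\I$ with $PE\le2\alpha$ at $\bb^0$, even one that knows $\sigma$, satisfies at $\bb^1$
\[
\pr(\I\not\subseteq\tilde\I)\ge\alpha^{-1/\kappa^2+o(1)}\,(PE_0+R),
\]
where $PE_0$ is that of OMP. Thus the exponent in (\ref{eq:miss}) cannot be lowered for OMP.
\end{thm}
\begin{proof} The construction is in Appendix F. \end{proof}

\begin{remark}
An additive term such as $\alpha$ in (\ref{eq:main}) is also unavoidable. In Appendix F the signals are $\bb^0=(B,0,0,\dots)$ and $\bb^1=(B,b,0,\dots)$. Fix $n$ and $b$, and let $B\to\infty$. If the error of an estimator at $\bb^0$ tends to zero, then by the Neyman--Pearson lemma its error at $\bb^1$ tends to one. Yet $PE_0$ at $\bb^1$ is arbitrarily small when $b$ is large. Hence every scale invariant, high SNR consistent rule is sensitive to the dynamic range, as \cite{source} observed for TF-IGP.
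\end{remark}

\section{Conclusion and Future Research}
When the inactive columns stay away from the span of the active ones, OMP and OLS can be stopped without $k_0$ or $\sigma^2$ at the same SNR at which they succeed with $k_0$ known. The cost is an additive level $\alpha$, a rapidly decaying remainder, and a power of $1/\alpha$ that multiplies $PE_0$. We have not determined the best exponent for OLS when $\kappa<1$. Better constants, and a numerical study of RA at small $n$, are also left for future work.

\section*{Appendix A: Proof of Theorem \ref{thm:counter}.}
Let $N=n-k_0$ and $\I=\{1,\dots,k_0\}$. Put $\X_j={\bf e}_j$ for $j\in\I$ and $\X_l=({\bf e}_n+{\bf f}_l)/\sqrt2$ for $l\notin\I$. The ${\bf f}_l$ are independent and uniform on the unit sphere of $\mathrm{span}({\bf e}_{k_0+1},\dots,{\bf e}_{n-1})$. The rank is $n$ almost surely, and $\kappa=1$. While only indices of $\I$ have been selected, each remaining index of $\I$ has score at least $\bb_{min}-\|\w\|_2$, and every other index has score at most $\|\w\|_2$. This gives Assumption 2.

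Let $\z=\PP_\I^\perp\w/\sigma$ and $\tau=\sqrt{10\log n}$. With probability tending to one,
\begin{gather*}
\max_{l\ne j}|{\bf f}_l^T{\bf f}_j|=o(1),\qquad {\bf e}_n^T\z=o(\tau),\qquad\|\z\|_2^2=(1+o(1))N,\\
\max_l{\bf f}_l^T\z=(1+o(1))\tau,\qquad\min_l{\bf f}_l^T\z=-(1+o(1))\tau .
\end{gather*}
The first relation follows from a union bound, since $\pr(|{\bf f}_l^T{\bf f}_j|>t)\le(1-t^2)^{(N-2)/2}$ by (\ref{eq:beta}). For the last two, write ${\bf f}_l={\bf g}_l/\|{\bf g}_l\|_2$ with standard Gaussian ${\bf g}_l$. All the norms $\|{\bf g}_l\|_2$ are $(1+o(1))\sqrt N$. Given $\z$, the $p-k_0$ variables ${\bf g}_l^T\z$ are independent centred Gaussians of variance $(1+o(1))N$. By Fubini's theorem we can fix the ${\bf f}_l$ so that the first relation holds and the others hold with probability tending to one over $\z$. In particular $\delta_2\to1/2$, which completes a).

If $\Ih_{k_0}\ne\I$, then RRT fails. Otherwise $\rr^{(k_0)}=\sigma\z$, and we work in units of $\sigma$. Both algorithms next select an index $j$ with $\X_j^T\z=\pm(1+o(1))\tau/\sqrt2$. Every other inactive index $l$ has $\X_l^T\X_j=1/2+o(1)$. Uniformly in $l$, its new correlation is therefore $({\bf f}_l^T\z\mp\tau/2)/\sqrt2+o(\tau)$, and its projected column has squared norm $3/4+o(1)$. The largest absolute correlation is $(1+o(1))3\tau/(2\sqrt2)$. For both algorithms, the following step reduces the squared residual by $(3/2+o(1))\tau^2$. Thus
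\[
RR(k_0+2)^2=1-(15+o(1))\frac{\log n}{N}.
\]
On the other hand, (\ref{eq:beta}) gives, for every $k\le k_0+2$,
\[
\Gamma^\alpha(k)^2\ge\Big(\frac\alpha{np}\Big)^{2/(n-k)}\ge1-\frac{14\log n}{N-2}.
\]
So $RR(k_0+2)<\min_{k\le k_0+2}\Gamma^\alpha(k)$ for large $n$. In both b) and c), RRT then returns at least $k_0+2$ indices. The event we used depends only on $\z$, which gives the uniformity. \hfill$\square$

\section*{Appendix B: Proof of Theorem \ref{thm:valid}.}
Fix $m\ge1$ with $k=k_0+m\le k_{max}$, and fix $a\in(0,1)$. Since $\sum_m1/(m(m+1))=1$, it suffices to show that
\begin{equation}\label{eq:super}
\pr(\Ih_{k_0}=\I,\ \pi_{k_0,k}\le a)\le a.
\end{equation}
Let $\z=\PP_\I^\perp\w$. Let $T(\z)$ be the ordered list of the next $m$ selections when the algorithm is started from the set $\I$ with residual $\z$.

Fix a list $t$ such that $\J=\I\cup t$ indexes $k$ independent columns. Write $\z=\uu+\rr$ with $\uu=(\PP_\J-\PP_\I)\w$ and $\rr=\PP_\J^\perp\w$. Put $\xi=\|\uu\|_2/\|\rr\|_2$. As $\J$ is fixed, $V=Q_{m,n-k}(\xi)$ is uniform on $(0,1)$ and independent of the directions of $\uu$ and $\rr$. Condition on these two directions. Then $V$ determines the direction of $\z$, so $\{T(\z)=t\}=\{V\in E\}$ for some set $E\subseteq(0,1)$.

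Suppose that $\Ih_{k_0}=\I$, $T(\z)=t$ and $\pi_{k_0,k}\le a$. By Definition 4, $T(\uu+s\rr)=t$ for $1\le s<\gamma_k$. That is, $Q_{m,n-k}(\xi/s)\in E$ for these $s$. Since $Q_{m,n-k}(\xi/\gamma_k)\ge V/a$, the variable $V$ belongs to
\[
E_a=\{v\in(0,1):[v,v/a)\subseteq E\}\subseteq E .
\]
Write $|\cdot|$ for Lebesgue measure. Every $v\in E_a$ satisfies
\[
|E|\ge|E_a\cap(0,v)|+v(1/a-1)\ge|E_a\cap(0,v)|/a.
\]
Taking the supremum over $v\in E_a$ gives $|E_a|\le a|E|$. After averaging over the directions,
\[
\pr(\Ih_{k_0}=\I,\ T(\z)=t,\ \pi_{k_0,k}\le a)\le a\,\pr(T(\z)=t).
\]
Summing over $t$ proves (\ref{eq:super}). \hfill$\square$

\section*{Appendix C: Two lemmas on tail probabilities.}
The proof of Theorem \ref{thm:main} compares two rates under amplification. Lemma \ref{lem:rate} bounds from below the rate at which $\pi_{i,k}$ falls. Lemma \ref{lem:max} bounds from above the rate at which the probability of a wrong selection grows. For $x>0$ and a fixed $N\ge2$, put
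\[
H(x)=\frac{x\phi(x)}{\Pb(x)},\qquad H_m(x)=-\frac{xQ_{m,N}'(x)}{Q_{m,N}(x)}.
\]

\begin{lemma}\label{lem:rate}
a). $H$ is increasing, $H(x)/x^2$ is decreasing, and $H(x)\le x^2+1$.\\
b). $H_m$ is positive and increasing, and $H_m(x)\ge(Nx^2-m)/(1+x^2)$.\\
c). $H_1(x)\ge H\big(x\sqrt{(N-1)/(1+x^2)}\big)$.
\end{lemma}
\begin{proof}
A change of variables gives
\[
\frac1{H(x)}=\int_1^\infty e^{-x^2(s^2-1)/2}\,ds=\psi(x^{-2}),\qquad
\psi(q)=\int_0^\infty\frac{q\,e^{-u}}{\sqrt{1+2qu}}\,du.
\]
The integrand of $\psi$ is increasing and concave in $q$ and vanishes at $q=0$. Hence $\psi$ is increasing and concave, and $\psi(q)/q$ is decreasing. Jensen's inequality in $u$ gives $\psi(q)\ge q/\sqrt{1+2q}\ge q/(1+q)$. This proves a).

The density of $\chi_m/\chi_N$ is proportional to $x^{m-1}(1+x^2)^{-(N+m)/2}$. With $\zeta=x^2/(1+x^2)$,
\[
\frac1{H_m(x)}=\int_1^\infty s^{m-1}\big(1+\zeta(s^2-1)\big)^{-(N+m)/2}\,ds.
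\]
This decreases in $\zeta$. The weighted arithmetic--geometric mean inequality gives $1+\zeta(s^2-1)\ge s^{2\zeta}$. So $H_m(x)\ge(N+m)\zeta-m$ whenever the right side is positive. This proves b).

For c), let $W\sim\chi^2_{N+1}$. Then $(1+t)^{-(N+1)/2}=\mathbb E e^{-tW/2}$ and $\mathbb E(1/W)=1/(N-1)$. By concavity of $\psi$,
\[
\frac1{H_1(x)}=\mathbb E\,\psi\Big(\frac1{\zeta W}\Big)\le\psi\Big(\frac1{\zeta(N-1)}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:max}
Let $\z\sim\mathcal N({\bf 0}_N,{\bf I}_N)$ and $M=\max_l|{\bf v}_l^T\z|$, where the finitely many vectors ${\bf v}_l$ have norm at least $\kappa\in(0,1]$. Then $\Psi(t)=\pr(M>t)$ satisfies
\[
\Psi(s)\le\big(\Pb(s)/\Pb(t)\big)^{1/\kappa^2}\,\Psi(t),\qquad0\le s\le t.
\]
\end{lemma}
\begin{proof}
We use the disjoint prisms of Nazarov \cite{nazarov,cck}. List the distinct vectors among the $\pm{\bf v}_l$ as $a_j{\bf n}_j$, with $\|{\bf n}_j\|_2=1$ and $a_j\ge\kappa$. Fix $t>0$. Let $K$ be the convex set $\{M\le t\}$ and let $K_j=K\cap\{a_j{\bf n}_j^T\z=t\}$. Let $G_j(t)$ be the standard Gaussian measure of the projection of $K_j$ onto ${\bf n}_j^\perp$. Distinct linear forms tie with probability zero. Splitting according to which form is largest shows that $M$ has density
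\[
f(t)=\sum_ja_j^{-1}\phi(t/a_j)\,G_j(t).
\]
The prism $\{{\bf x}+u{\bf n}_j:{\bf x}\in K_j,\ u>0\}$ lies outside $K$ and has probability $\Pb(t/a_j)G_j(t)$. The point of $K$ nearest to ${\bf x}+u{\bf n}_j$ is ${\bf x}$. So a point of the prism determines ${\bf x}$, ${\bf n}_j$ and $a_j=t/({\bf n}_j^T{\bf x})$, and the prisms are disjoint. By Lemma \ref{lem:rate}a),
\[
tf(t)=\sum_jH(t/a_j)\Pb(t/a_j)G_j(t)\le H(t/\kappa)\Psi(t)\le\kappa^{-2}H(t)\Psi(t).
\]
This says $-(\log\Psi)'\le-\kappa^{-2}(\log\Pb)'$ almost everywhere. Integrate from $s$ to $t$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm:main}.}
By scale invariance take $\sigma=1$. Put
\[
N=n-k_0,\qquad D=1200/\alpha,\qquad\theta=1/\kappa^2\ge1,\qquad\rho=1+L^{-2}.
\]
Since $L\ge\log8>2$, we have $\rho\le5/4$. We may assume $N\ge8L^4$, because otherwise $R>1$. We may also assume that $\X_\I$ has full column rank, because otherwise $PE_0=1$.

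Let $\mathcal G$ be the event that $\Ih_{k_0}=\I$ and $k_0$ is accepted. We shall prove
\begin{equation}\label{eq:goal}
\pr(\mathcal G^c)\le2D^\theta PE_0+R.
\end{equation}
On $\mathcal G$ we have $\I\subseteq\Ih_{RA}$, so (\ref{eq:goal}) gives (\ref{eq:miss}). Together with Theorem \ref{thm:valid} it gives the upper bound in (\ref{eq:main}). The lower bound holds for every stopping rule.

Write $\y={\bf a}+\rr$, where ${\bf a}=\PP_\I\y$ and $\rr=\PP_\I^\perp\w$ are independent. Let $\mathcal R=\{\|\rr\|_2^2\le N\rho\}$. Chernoff's bound gives $\pr(\chi_N^2>N(1+x))\le e^{-Nx^2/8}$ for $0\le x\le1$, so $\pr(\mathcal R^c)\le R$.

From now on we condition on ${\bf a}$. Let $\varepsilon$ be the conditional probability that $\Ih_{k_0}\ne\I$. As $\mathbb E\varepsilon=PE_0$, it suffices to show, for almost every ${\bf a}$, that
\begin{equation}\label{eq:cond}
\pr(\mathcal G^c\cap\mathcal R)\le2D^\theta\varepsilon .
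\end{equation}

\subsection*{A. Reduction to a Gaussian maximum.}
Run the algorithm on ${\bf a}$ with only the columns in $\I$ allowed. For $0\le i<k_0$ let $\uu_i$, $c_i$ and $\nu_{i,l}$ be the residuals, winning scores and normalizers of this run. The normalizers are defined for all $l$ and are at most one. Almost surely $d=\min_ic_i>0$. For both algorithms, step $i+1$ reduces the squared residual by at least $c_i^2$. Hence
\begin{equation}\label{eq:energy}
\|\uu_{k_0-m}\|_2^2\ge md^2,\qquad1\le m\le k_0 .
\end{equation}

Now run the full algorithm on ${\bf a}+\z$, where $\z$ is orthogonal to the columns of $\X_\I$. While it selects from $\I$, it follows the restricted run and has residuals $\uu_i+\z$. If it returns $\I$ after $k_0$ steps, then
\begin{equation}\label{eq:poly}
|\X_l^T\uu_i+\X_l^T\z|\le c_i\nu_{i,l}\qquad\text{for all }i<k_0,\ l\notin\I .
\end{equation}
Conversely, if all these inequalities are strict, it makes the $k_0$ selections of the restricted run.

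For $l\notin\I$ put $h_l=\min_i(c_i\nu_{i,l}-|\X_l^T\uu_i|)\le d$. If (\ref{eq:poly}) holds for both $\z=\rr$ and $\z=-\rr$, then $|\X_l^T\rr|\le h_l$ for all $l\notin\I$. Since $\rr$ is symmetric,
\[
\pr(|\X_l^T\rr|>h_l\text{ for some }l\notin\I)\le2\varepsilon .
\]
Each $\X_l^T\rr$ is almost surely nonzero, because $\kappa>0$. So if some $h_l\le0$, then $2\varepsilon\ge1$ and (\ref{eq:cond}) holds. Otherwise define
\[
M=\max_{l\notin\I}\frac{d}{h_l}|\X_l^T\rr|,\qquad\Psi(t)=\pr(M>t).
\]
Then $\Psi(d)\le2\varepsilon$. The vectors $(d/h_l)\PP_\I^\perp\X_l$ have norm at least $\kappa$, so Lemma \ref{lem:max} applies to $M$.

\subsection*{B. A sufficient condition for acceptance.}
Let $0<v_0<d$, and suppose that $M\le v_0$ and that $\mathcal R$ occurs. For $1\le s<d/v_0$, the vector $\z=s\rr$ satisfies (\ref{eq:poly}) strictly. Hence $\Ih_{k_0}=\I$ and $\gamma_{k_0}\ge d/v_0$. By (\ref{eq:energy}), $\xi=\xi_{k_0-m,k_0}\ge d\sqrt{m/(N\rho)}$. Since $H_m$ is positive and increasing,
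\[
-\log\pi_{k_0-m,k_0}=\int_{\xi/\gamma_{k_0}}^{\xi}H_m(x)\frac{dx}x\ \ge\ J_m:=\int_{v_0}^dH_m\Big(v\sqrt{\frac m{N\rho}}\Big)\frac{dv}v .
\]
Put $\ell_m=\log(m(m+1)/\alpha)$, and note that $\ell_m\le L$ for $m\le k_0$. Inequality (\ref{eq:cond}) follows if we find $v_0$, depending only on ${\bf a}$, such that
\begin{equation}\label{eq:two}
J_m\ge\ell_m\ \ (1\le m\le k_0)\qquad\text{and}\qquad\pr(M>v_0,\ \mathcal R)\le D^\theta\Psi(d).
\end{equation}
Lemma \ref{lem:rate} gives two bounds on the integrand:
\begin{align}
H_m\Big(v\sqrt{\frac m{N\rho}}\Big)&\ge\frac{v^2-\rho}{\rho/m+v^2/N},\label{eq:Hm}\\
H_1\Big(\frac v{\sqrt{N\rho}}\Big)&\ge\frac{N-1}{N\rho+v^2}\,H(v).\label{eq:H1}
\end{align}
The second uses part c) and the inequality $H(cv)\ge c^2H(v)$ for $c\le1$, from part a).

\subsection*{C. The case $d^2\le N/L$.}
If $2D\Pb(d)\ge1$, then Lemma \ref{lem:max} gives $1=\Psi(0)\le D^\theta\Psi(d)$, and (\ref{eq:cond}) holds. Otherwise define $v_0\in(0,d)$ by $\Pb(v_0)=D\Pb(d)$. Lemma \ref{lem:max} gives the second part of (\ref{eq:two}). Also
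\[
\int_{v_0}^dH(v)\frac{dv}v=\log D .
\]

Let $m=1$. For $v\le d$,
\[
\frac{N\rho+v^2}{N-1}\le\frac N{N-1}\Big(1+\frac3{2L}\Big)\le1+\frac2L,
\]
where the last step uses $L>2$ and $N-1\ge3.5L$. By (\ref{eq:H1}), $J_1\ge\log(D)/(1+2/L)$. This is at least $\ell_1$, because $(1+2/L)\ell_1\le\ell_1+2\le\log D$.

Let $m\ge2$. For $v^2\ge5$ we have $v^2-\rho\ge\frac58(v^2+1)\ge\frac58H(v)$. Moreover $2\Pb(\sqrt5)=0.0253\ldots>1/40$, so $\int_0^{\sqrt5}H(v)\,dv/v\le\log40$. Discard the range $v<\sqrt5$ in $J_m$ and use (\ref{eq:Hm}). This gives
\[
\Big(\frac\rho m+\frac1L\Big)J_m\ge\frac58\log\frac D{40}=\frac58\log\frac{30}\alpha\ge\frac58\log\frac6\alpha+1 .
\]
For $m\ge2$ we have $\ell_m/m\le\frac12\log(6/\alpha)$. Together with $\rho\le5/4$ and $\ell_m\le L$, this shows that the right side is at least $(\rho/m+1/L)\ell_m$. Hence $J_m\ge\ell_m$.

\subsection*{D. The case $d^2>N/L$.}
Put $s=8L^2/N\le L^{-2}\le1/4$, $g=e^{s/2}$ and $v_0=d/g$. Then $v^2\ge N/(2L)$ for $v\ge v_0$. In this range the right side of (\ref{eq:Hm}) increases with $m$ and with $v$. It is therefore at least
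\[
\frac{N/(2L)-5/4}{5/4+1/4}\ge\frac N{4L},
\]
where we used $N\ge10L$. Hence $J_m\ge\frac N{4L}\log g=L\ge\ell_m$.

For the second part of (\ref{eq:two}), regard $M$ as a homogeneous function of $\rr$. The event $\{M(\rr)>v_0\}\cap\mathcal R$ says that $\z=g\rr$ satisfies $M(\z)>d$ and $\|\z\|_2^2\le g^2N\rho$. On this set, the ratio of the density of $g\rr$ to the density of $\rr$ is
\[
g^{-N}e^{(1-g^{-2})\|\z\|_2^2/2}\le\exp\Big(\frac N2\big[\rho(e^s-1)-s\big]\Big).
\]
Since $e^s-1\le s+0.6s^2$, the bracket is at most $s/L^2+0.75s^2\le1.75s/L^2=14/N$. The ratio is therefore at most $e^7<D$. Thus $\pr(M>v_0,\mathcal R)\le D\Psi(d)$, which proves (\ref{eq:two}) and the theorem. \hfill$\square$

\section*{Appendix E: Proof of Theorem \ref{thm:prune}.}
Fix a set $\J$ of $k\le k_{max}$ independent columns and an index $j\in\J$ with $\I\subseteq\J\setminus j$. Then $RR(\J,j)^2\sim\mathbb B(\frac{n-k}2,\frac12)$. By (\ref{eq:beta}), $\pr(RR(\J,j)<\Lambda_k)\le\alpha(2p)^{-k}$. There are at most $k\binom pk\le p^k$ such pairs. So outside an event of probability $\alpha$, we have $RR(\J,j)\ge\Lambda_{|\J|}$ for all of them and all $k$.

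Assume this, and assume $\|\w\|_2<\min(\epsilon_{sup},\epsilon_{trim})$. Then $k_*\le k_{sup}$, and $RR(k)\ge\Lambda_k$ for $k>k_*$. With $\J=\Ih_{k_*}$, we also have $RR(\J,j)\ge\Lambda_{k_*}$ for $j\in\J\setminus\I$.

Let $j\in\I$ and ${\bf v}=\bb_j\PP^\perp_{\J\setminus j}\X_j$. Then $RR(\J,j)$ is the sine of the angle between ${\bf v}$ and $\PP^\perp_{\J\setminus j}\y={\bf v}+\PP^\perp_{\J\setminus j}\w$. This sine is at most $\|\w\|_2/\|{\bf v}\|_2$. By Lemma \ref{lem:ric} it is less than $\Lambda_{k_{sup}}\le\Lambda_{k_*}$. Since $t_{k_*}\in\I$, it follows that $\tilde k=k_*$ and $\Ih_{trim}=\I$. \hfill$\square$

\section*{Appendix F: Proof of Theorem \ref{thm:lower}.}
Let $\X_1={\bf e}_1$, $\X_2={\bf e}_2$ and $\X_l=\sqrt{1-\kappa^2}\,{\bf e}_1+\kappa{\bf f}_l$ for $l\ge3$. Here the ${\bf f}_l$ are unit vectors spanning the orthogonal complement of ${\bf e}_1,{\bf e}_2$. Define $z$ by $\Pb(z)=2\alpha$, and put
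\[
b=z(1+\kappa^{-2}),\qquad\bb^0=(B,0,0,\dots,0)^T,\qquad\bb^1=(B,b,0,\dots,0)^T .
\]
Both supports have separation $\kappa$. For each fixed $c>0$ we have $\Pb(cz)=\alpha^{c^2+o(1)}$ and $R=o(\alpha^c)$. Also $p=\alpha^{o(1)}$.

As $B\to\infty$, the first selection of OMP is $1$ with probability tending to one, under both signals. Choose $B$ so that this fails with probability at most $e^{-n}$. By (\ref{eq:main}), RA-OMP has $PE\le2\alpha$ at $\bb^0$ for large $n$.

At $\bb^1$, after a correct first selection, a wrong second selection requires $|b+\w_2|\le\kappa|{\bf f}_l^T\w|$ for some $l$. Then one of the variables $-\w_2\pm\kappa{\bf f}_l^T\w$, each of variance $1+\kappa^2$, is at least $b$. Hence
\[
PE_0+R\le e^{-n}+2p\,\Pb\big(b/\sqrt{1+\kappa^2}\big)+R=\alpha^{\kappa^{-4}+\kappa^{-2}+o(1)} .
\]

Now let $\tilde\I$ have $PE\le2\alpha$ at $\bb^0$. The event $\{2\in\tilde\I\}$ is a test of level $2\alpha$ between two Gaussian laws with identity covariance and means at distance $b$. By the Neyman--Pearson lemma, at $\bb^1$,
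\[
\pr(2\notin\tilde\I)\ge\Pb(b-z)=\alpha^{\kappa^{-4}+o(1)} .
\]
Comparing the last two displays proves the theorem. \hfill$\square$

\end{document}
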